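# Growth of seeded lattice structures under fast control: a sharp speed limit and asymptotically optimal distance-one strategies

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how quickly a decision maker who flips one spin every $\kappa$ Metropolis steps can fill the $N\times N$ torus with plus spins, for the zero-temperature Ising model in a small positive field. The known exact solutions let the system relax between interventions. We treat the opposite regime $1\ll\kappa\ll N^2$, starting from stable seeds of negligible area and perimeter. If only minus spins adjacent to the plus phase may be flipped, the minimal expected number of epochs is $(2+o(1))N^2/\sqrt\kappa$. It is attained asymptotically by drawing diagonal lamellae with linearly decreasing spacing. Flips at distance two are strictly better: they achieve the constant $\sqrt{19/6}\approx1.78$, while no policy improves on $\sqrt{20/7}\approx1.69$. The lower bounds rest on a speed limit valid for every configuration and policy. Up to error terms, the area gained per sweep is at most a quarter of the perimeter.

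## 1. Introduction

When a structure is grown by external feeding, two time scales compete: the time between interventions and the time the structure needs to absorb one. Slow feeding keeps the structure in stable shapes. Fast feeding gives access to many other shapes, and one may ask whether they can be exploited.

For the two-dimensional Ising model, de Jongh, Boucherie and van Lieshout [5] formulated controlled growth as a Markov decision process (MDP) in which one spin is flipped every $\kappa$ Metropolis steps. They solved a reduced problem in which a single droplet relaxes to a rectangle after each flip. De Jongh, Spitoni and Cirillo [6] studied the relaxed problem with two seeds. For two stripes separated by wide gaps, they proved that flips at distance one are better than flips at distance two precisely when the discount factor exceeds $15/17$. Baldassarri and de Jongh [2] solved a reduced problem for Kawasaki dynamics. All these solutions concern processes on local minima of the energy.

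The simulations in [6] use a finite $\kappa$, and they show the stripes losing their shape when $\kappa$ is small. There this is a defect of the approximation. We take it as the starting point for a different question: *if the system has no time to relax, what should the decision maker build, and how long does the growth take?*

We answer it for $1\ll\kappa\ll N^2$ and for stable seeds of area $o(N^2)$ and perimeter $o(N^2/\sqrt\kappa)$. These include the thin stripes and small droplets of [6]. For distance-one policies we determine the optimal hitting time to first order, together with the growth curve of every asymptotically optimal policy. For unrestricted policies we determine the optimal time within a factor $1.053$. This is enough to show that distance-two flips bring a gain of leading order, even for two stripes.

Several ingredients come from earlier work. The relation between a monotone interface and the totally asymmetric exclusion process, whose maximal current is $1/4$, goes back to Rost [9]. Lacoin [8] used it to obtain scaling limits of uncontrolled droplets in a field. Monotonicity of the perimeter is a classical tool in bootstrap percolation, used for instance in [3] to bound growth with random nucleation. The spacing of our lamellae is borrowed from the optimal burning of a path [4]; see [7] for deterministic burning with a two-neighbor rule. The main new step is to show that the constant $1/4$ governs arbitrary interfaces, which may turn, collide and be modified adaptively.

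Section 2 defines the model and Section 3 states the results. Section 4 proves the bounds valid for arbitrary policies, and Section 5 constructs the lamellar policies. Section 6 concludes.

## 2. The model

### 2.1 The Ising dynamics at zero temperature

Let $\Lambda=(\mathbb Z/N\mathbb Z)^2$, with unit vectors $e_1,e_2$ and the graph distance. We identify a configuration with its set $A$ of plus sites.

A *Metropolis step* selects a uniformly random site. It makes this site plus if at least two of its neighbors are plus, and minus otherwise. This is the dynamics of [6], with field $h\in(0,1)$. A *sweep* consists of $N^2$ steps. A site is *susceptible* if selecting it would flip it, and a configuration without susceptible sites is *robust*.

The *perimeter* $P(A)$ is the number of neighboring pairs with different spins. If $a(x)$ is the number of neighbors that agree with $x$, flipping $x$ changes the perimeter by $2a(x)-4$. In particular, Metropolis steps never increase it.

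### 2.2 The MDP with finite adjustment time

An *epoch* consists of an action, which flips one spin or none, followed by $\kappa$ Metropolis steps. Let $X_t$ be the configuration after $t$ epochs, and let
$$\tau=\min\{t:X_t=\Lambda\}.$$
No spin is flipped after $\tau$. Policies may be randomized and may depend on the history.

Let $\Pi_\infty$ be the class of all policies. For $d=1,2$, let $\Pi_d$ consist of those that flip only minus spins at distance at most $d$ from the current plus set. We write
$$\tau_d^*=\inf_{\pi\in\Pi_d}\mathbb E^\pi[\tau],\qquad d\in\{1,2,\infty\}.$$

Set $P_0=P(X_0)$, and for $m\ge1$ let $P_m$ be the perimeter just before the $m$-th Metropolis step. Define
$$\theta=\frac{\kappa}{N^2},\qquad T=\frac{N^2}{\sqrt\kappa},\qquad S(s,t)=\frac1{N^2}\sum_{m=s\kappa+1}^{t\kappa}P_m .$$
Thus $S(s,t)$ is the integral of the perimeter between epochs $s$ and $t$, with time measured in sweeps. We write $o_P(x)$ for a random quantity whose ratio to $x$ tends to zero in probability.

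### 2.3 Two facts on corner growth

Attach independent exponential weights of mean one to the cells of $\{1,2,\dots\}^2$. Let $G(i,j)$ be the maximal weight of an up-right path from $(1,1)$ to $(i,j)$. Equivalently, $G(i,j)$ is the time at which $(i,j)$ joins an initially empty Young diagram in which every addable cell is added at rate one. We use two published results.

**(F1)** Almost surely, $G(k,k)/k\to4$ as $k\to\infty$ [9].

**(F2)** There is a coupling in which $G(i,j)\le\Gamma_i+\Gamma'_j$, where $\Gamma_i$ and $\Gamma_j'$ are sums of $i$ and $j$ independent exponentials of mean two. The two sums need not be independent of each other. This is the comparison with the stationary model of density $1/2$ [1, Section 4].

## 3. The fast regime

Except in Theorem 3 and Lemma 1, we let $N\to\infty$ and assume
$$\kappa\to\infty,\quad \theta\to0,\quad X_0\text{ is nonempty and robust},\quad |X_0|=o(N^2),\quad P_0=o(T).\tag{H}$$
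We will often use
$$\theta T^2=N^2,\quad \theta T=\sqrt\kappa,\quad N=o(T),\quad 1/\theta=o(T),\quad T=o(N^2).$$
A pair of stripes or rectangles has perimeter at most $8N$, so the last condition in (H) is automatic for such seeds.

### 3.1 Candidates for optimality

Our policies create about $\sqrt{2/(\gamma\theta)}$ parallel diagonal lines of plus spins, one after another. Here $\gamma$ is the number of epochs spent per site of a diagonal. The dynamics then thickens each line into a lamella. Later lines have less time to grow, so they are placed closer together.

A distance-one policy must draw a line as a connected staircase, which costs $\gamma=2$. A distance-two policy can plant only the diagonal sites and let the dynamics connect them. Some planted spins flip back and must be replaced, which leads to $\gamma=19/12$. In both cases the total time is about $\sqrt{2\gamma}\,T$.

### 3.2 The optimal hitting time

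**Theorem 1.** Under (H),
$$\tau_1^*=(2+o(1))\frac{N^2}{\sqrt\kappa}.$$
Moreover, consider any sequence of policies in $\Pi_1$ with $\mathbb E[\tau]=(2+o(1))T$. For every $\alpha\in(0,2)$,
$$\frac{|X_{\lfloor\alpha T\rfloor}|}{N^2}\to\frac{\alpha^2}{4}\quad\text{and}\quad\frac{P(X_{\lfloor\alpha T\rfloor})}{T}\to2\alpha\quad\text{in probability}.$$

**Theorem 2.** Under (H),
$$\Big(\sqrt{20/7}-o(1)\Big)\frac{N^2}{\sqrt\kappa}\le\tau_\infty^*\le\tau_2^*\le\Big(\sqrt{19/6}+o(1)\Big)\frac{N^2}{\sqrt\kappa}.$$

Both lower bounds come from the following speed limit, which does not require (H).

**Theorem 3.** For every $\varepsilon>0$ there is a constant $C$ with the following property. Let $N\ge C$, $\kappa\ge1$ and $t\ge1$, and take any initial configuration and any policy. Then there is a random variable $\xi$ with $\mathbb E[\xi^2]\le C\theta t(P_0+t)$ such that, for all integers $0\le s\le s'\le t$,
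$$|X_{s'}|-|X_s|\le\Big(\frac14+\varepsilon\Big)S(s,s')+C(P_0+t)+\xi .$$

### 3.3 Discussion of results

Counting susceptible sites gives Theorem 3 only with $1/2$ in place of $1/4$. The constant $1/4$ is sharp, since a smaller one would contradict the upper bound in Theorem 1.

Under (H), the optimal distance-one time is the same to first order for the three seed geometries of [6]. By Theorem 1, an asymptotically optimal distance-one policy must build an interface much longer than $N$. It must also lose almost none of this interface before the end of the growth. Keeping the plus phase in the form of two stripes or rectangles is therefore suboptimal.

In the relaxed problem, a stripe facing a wide gap gains on average $2/3$ of a column from a distance-one flip and $17/27$ from a distance-two flip [6, Lemma 1]. In the fast regime, by contrast, allowing distance two saves asymptotically at least $11\%$ of the time.

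The same conclusion holds for the discounted value $v_\lambda^\pi=\mathbb E^\pi[\lambda^\tau]/(1-\lambda)$ of [6]. Take $\lambda=e^{-\rho/T}$ with $\rho>0$ fixed. Our lower bounds on $\tau$ hold in probability, and Jensen's inequality applies to the upper bounds. Hence the best value of $(1-\lambda)v^\pi_\lambda$ tends to $e^{-2\rho}$ over $\Pi_1$, and is at least $e^{-\rho\sqrt{19/6}}-o(1)$ over $\Pi_2$.

## 4. Rigorous study of arbitrary policies

### 4.1 Regular births and disturbances

A Metropolis flip of a minus site $x$ is a *regular birth* if there are $u\in\{\pm e_1\}$ and $v\in\{\pm e_2\}$ such that

- $x-u$, $x-v$ and $x-u-v$ are plus;
- $x+u$ and $x+v$ are minus.

The pair $(u,v)$ is then unique, and we call it the *orientation* of the birth. Every other flip, including every flip by the decision maker, is a *disturbance*.

**Lemma 1.** For any initial configuration and policy, the first $t$ epochs contain at most $P_0/2+2t$ Metropolis flips that lower the perimeter, and at most $4P_0+20t$ disturbances.

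*Proof.* An action raises the perimeter by at most $4$, and a flip that lowers it does so by at least $2$. So the number $I_1$ of perimeter-lowering Metropolis flips is at most $P_0/2+2t$.

Every other Metropolis flip occurs at a minus site with exactly two plus neighbors. It completes one all-plus $2\times2$ square if it is regular, and none otherwise. Let $I_2$ count the latter flips, and set
$$R(A)=|A|-\#\{\text{all-plus }2\times2\text{ squares}\}.$$
This is the number of $x\in A$ with $x+\{0,1\}^2\not\subset A$. For each such $x$, one of the pairs $(x,x+e_1)$, $(x,x+e_2)$, $(x+e_1,x+e_1+e_2)$ has different spins. Each pair is used at most twice, so $0\le R\le2P$.

A regular birth leaves $R$ unchanged, and a flip counted by $I_2$ raises it by one. Any other flip lowers it by at most $3$. Therefore
$$I_2\le2(P_0+4t)+3(I_1+t),$$
which gives $t+I_1+I_2\le4P_0+20t$. ∎

### 4.2 Proof of Theorem 3

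We cover the moving interface with small corner growth processes, called probes. Each probe accounts for about one birth every four sweeps at most, and the number of active probes never exceeds the perimeter.

**A function on Young diagrams.** Fix integers $k,\ell\ge2$. A Young diagram is *terminal* if it contains $(k,k)$, $(\ell,1)$ or $(1,\ell)$. Let $U(Y)$ be the expected time for corner growth started from $Y$ to become terminal. For $Y_0=\{(1,1)\}$,
$$U(Y_0)=\mathbb E\min\{G(k,k),G(\ell,1),G(1,\ell)\}-1.$$
As $\ell\to\infty$, this tends to $\mathbb E\,G(k,k)-1$. By (F1) and Fatou's lemma, we can choose $k$ and then $\ell$ so that $k/U(Y_0)\le1/4+\varepsilon$. We assume $N>\ell+1$.

For nonempty $Y$, put
$$\varphi(Y)=k\Big(1-\frac{U(Y)}{U(Y_0)}\Big).$$
Corner growth preserves inclusion when run with common clocks, so $\varphi$ is nondecreasing. It equals $0$ at $Y_0$ and $k$ on terminal diagrams. For nonterminal $Y$, the first-step equation for $U$ gives
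$$\sum_{z\text{ addable}}\big[\varphi(Y\cup\{z\})-\varphi(Y)\big]=\frac{k}{U(Y_0)}\le\frac14+\varepsilon.\tag{1}$$

**The probes.** A *probe* consists of a site $x$, an orientation $(u,v)$ and a nonempty diagram $Y$. We identify the cell $(i,j)$ with the site $x+(i-1)u+(j-1)v$. The *rim* of the probe is $\big((Y+u)\cup(Y+v)\big)\setminus Y$. Its *head* is the last diagonal cell $(i,i)$ of $Y$.

Initially there are no probes. They evolve by three rules.

1. A regular birth in the rim of an active probe is added to its diagram. If the new cell is diagonal, the birth is *credited* to that probe. If the diagram becomes terminal, the probe is *completed* and ceases to be active.
2. A regular birth credited to no existing probe creates an active probe at its site, with its orientation and diagram $Y_0$. The birth is credited to this new probe.
3. A disturbance in the diagram or rim of an active probe *destroys* it, and it ceases to be active.

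We claim that rule 1 only adds addable cells, and that every active probe satisfies the following invariant.

> **(I)** Its rim is minus. Each site of its diagram is plus, and last became plus through a regular birth with the orientation of the probe.

The invariant holds at creation. By rule 3, it remains to consider a regular birth at a rim site $z$. By symmetry, assume $z-u\in Y$. The orientation of the birth is then $(u,v)$ or $(u,-v)$.

In the second case, $z-u+v$ and $z+v$ would be plus. The site $z-u+v$ lies in $Y$ or in its rim, so by (I) it would lie in $Y$. Since $z\notin Y$, the site $z+v$ would then lie in the rim, contradicting (I).

So the orientation is $(u,v)$, and $z-v$ is plus. Unless $z$ is in the first row, we have $z-u-v\in Y$, and (I) then forces $z-v\in Y$. Hence $z$ is addable. The only possible new rim sites are $z+u$ and $z+v$, which are minus. This proves the claim.

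**Counting the probes.** By (I), active probes of different orientations have disjoint diagrams.

Active probes of the same orientation have distinct heads, by induction on time. Indeed, a head only moves to, or is created at, a site $z$ that has just become plus. Two probes moving their heads to $z$ would both have had head $z-u-v$. A probe is created at $z$ only if no head moves there.

To an active probe with head $y$, assign the pair $(y,y+u)$ if $y+u\notin Y$, and the pair $(y+u,y+u+v)$ otherwise. The first entry lies in $Y$ and the second in the rim, so their spins differ. By (I), the first entry determines the orientation. The pair then determines $y$. The assignment is therefore injective, and
$$\#\{\text{active probes}\}\le\text{current perimeter}.\tag{2}$$

Since the heads of all active probes are distinct, a single flip affects at most $(2\ell+1)^2$ of them.

**Counting the births.** Let $Z$ be the sum of $\varphi$ over all probes created so far, where an inactive probe keeps its last diagram. This process is nondecreasing. It changes only at Metropolis steps, each time by at most $k(2\ell+1)^2$.

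By (1) and (2), the conditional expected increment of $Z$ at step $m$ is at most $(1/4+\varepsilon)P_m/N^2$. Let $M$ be the martingale part of $Z$. Since $P_m\le P_0+4t$,
$$\mathbb E[M_{t\kappa}^2]\le k(2\ell+1)^2\,\mathbb E[Z_{t\kappa}]\le C\theta t(P_0+t).$$
Set $\xi=2\max_{m\le t\kappa}|M_m|$. Doob's inequality gives the required bound on $\mathbb E[\xi^2]$, and
$$Z_{s'\kappa}-Z_{s\kappa}\le\Big(\frac14+\varepsilon\Big)S(s,s')+\xi .$$

Every regular birth is credited to some probe, and each probe receives at most $k$ credits. A probe created and completed between epochs $s$ and $s'$ contributes exactly $k$ to the increment of $Z$. Any other probe receiving credit in this interval is active at one of its endpoints or is destroyed during it. By (2) and Lemma 1, there are at most $C(P_0+t)$ such probes.

The number of regular births in the interval is thus at most $Z_{s'\kappa}-Z_{s\kappa}+C(P_0+t)$. Adding the disturbances, which are bounded by Lemma 1, proves the theorem. ∎

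### 4.3 The production of perimeter

A distance-one flip creates at most $2$ units of perimeter. An arbitrary flip can create $4$, but the dynamics quickly takes part of this gain back.

**Lemma 2.** Assume (H) and fix $\alpha>0$. For every sequence of policies,
$$S(0,\lfloor\alpha T\rfloor)\le\tfrac75\alpha^2N^2+o_P(N^2).$$

*Proof.* Call $x$ *weak* if $a(x)\le1$. Every weak site is susceptible, and every susceptible site has $a(x)\le2$. Set $w(0)=6/5$, $w(1)=1/2$ and $w(j)=0$ for $j\ge2$. Define
$$\Phi=P-\sum_{x\in\Lambda}w(a(x)).$$
Since $w$ is nonincreasing, flipping $x$ raises $\Phi$ by at most
$$D(x)=2a(x)-4+w(a(x))-w(4-a(x))+\sum_{y}\big[w(a(y))-w(a(y)+1)\big],$$
where $y$ ranges over the neighbors that disagree with $x$. A summand equals $7/10$ if $a(y)=0$, equals $1/2$ if $a(y)=1$, and vanishes otherwise. This gives the following bounds.

| $a(x)$ | 4 | 3 | 2 | 1 | 0 |
|---|---|---|---|---|---|
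| upper bound on $D(x)$ | $14/5$ | $11/5$ | $7/5$ | $3/5$ | $0$ |

An action therefore raises $\Phi$ by at most $14/5$. For a Metropolis step, we collect the terms belonging to each weak site and obtain
$$\sum_{x\text{ susceptible}}D(x)\le\sum_{y:\,a(y)=0}\Big(-\frac{14}5+4\cdot\frac7{10}\Big)+\sum_{y:\,a(y)=1}\Big(-\frac32+3\cdot\frac12\Big)=0.\tag{3}$$

Let $t=\lfloor\alpha T\rfloor$, and let $\nu_m$ be the number of weak sites before step $m$. Selecting a weak site lowers the perimeter, so Lemma 1 gives
$$\mathbb E\sum_{m\le t\kappa}\frac{\nu_m}{N^2}\le \frac{P_0}2+2t=O(T).\tag{4}$$

Consider the running sum of $D(x)$ over the Metropolis flips. By (3), it is a supermartingale. Its increments are bounded, and they vanish unless the selected site is weak or adjacent to a weak site. By (4) and Doob's inequality, the maximum $\xi'$ of its martingale part has second moment $O(T)$. For $m\le t\kappa$ we have
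$$P_m\le P_0+\tfrac{14}5\lceil m/\kappa\rceil+\xi'+\tfrac65\nu_m .$$
Summing over $m$,
$$S(0,t)\le\tfrac75\theta t(t+1)+\theta t(P_0+\xi')+\tfrac65\sum_{m\le t\kappa}\frac{\nu_m}{N^2} .$$
The first term is $(\frac75\alpha^2+o(1))N^2$. The others are $o_P(N^2)$ by (H) and (4). ∎

### 4.4 The lower bounds and the growth curve

We omit integer parts. Under (H), Theorem 3 with arbitrarily small $\varepsilon$ gives, for fixed $0\le\alpha<\alpha'$,
$$|X_{\alpha'T}|-|X_{\alpha T}|\le\tfrac14S(\alpha T,\alpha'T)+o_P(N^2).\tag{5}$$

**Lower bound in Theorem 2.** By (5) and Lemma 2, every sequence of policies satisfies
$$|X_{\alpha T}|\le\tfrac7{20}\alpha^2N^2+o_P(N^2).$$
Hence $\mathbb P(\tau\le\alpha T)\to0$ for every $\alpha<\sqrt{20/7}$.

**Lower bound in Theorem 1.** In $\Pi_1$ we have $P_m\le P_0+2\lceil m/\kappa\rceil$. So (5) becomes
$$|X_{\alpha'T}|-|X_{\alpha T}|\le\tfrac14(\alpha'^2-\alpha^2)N^2+o_P(N^2).\tag{6}$$
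Hence $\mathbb P(\tau\le\alpha T)\to0$ for every $\alpha<2$.

**The growth curve.** Suppose also that $\mathbb E[\tau]/T\to2$. Together with the lower bound, this implies $\tau/T\to2$ in probability. For every $\alpha'>2$, we thus have $X_{\alpha'T}=\Lambda$ with probability tending to one. Apply (6) on $[0,\alpha]$ and on $[\alpha,\alpha']$, and let $\alpha'\downarrow2$. This gives $|X_{\alpha T}|/N^2\to\alpha^2/4$.

For the perimeter, we always have $P(X_{\alpha T})\le(2\alpha+o(1))T$. Fix $\delta>0$. On the event $P(X_{\alpha T})\le(2\alpha-\delta)T$, the deficit $\delta T$ persists at all later times. On this event, (5) gives
$$|X_{\alpha'T}|\le\tfrac14\big(\alpha'^2-\delta(\alpha'-\alpha)\big)N^2+o_P(N^2).$$
For $\alpha'>2$ close enough to $2$, the coefficient of $N^2$ is less than one. The probability of the event therefore tends to zero. ∎

## 5. Rigorous study of the lamellar policies

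The policies in this section never flip a plus spin. Call a site *permanent* if it belongs to a set of plus sites each of which has at least two neighbors in that set. Permanent sites remain permanent. A plus site with two permanent neighbors is permanent, and so is every site of $X_0$.

### 5.1 Drawing at distance one

A *track* is a sequence of sites $z_0,\dots,z_L$, with repetitions allowed, such that

- $z_0$ and $z_L$ are permanent;
- for $0<i<L$, either $z_i$ is permanent, or $z_{i-1}$ and $z_{i+1}$ are two distinct neighbors of $z_i$.

Once all the sites of a track are plus, they are all permanent.

**Lemma 3.** Let $O\subset\{1,\dots,L-1\}$ contain every index at which the track is minus. Suppose that $O$ is a union of $g$ intervals, with $2g\theta<1$. Then distance-one flips make the track permanent in a number of epochs that is at least $|O|$ and has expectation at most $|O|/(1-2g\theta)$.

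*Proof.* Call the indices in $O$ open and the others closed. At each epoch, close the smallest open index and flip its site if it is minus. Whenever the site of a closed index becomes minus, reopen that index. Stop when no index is open.

Closed indices always carry plus spins, so every flip is at distance one. An index can reopen only if it is adjacent to an open index. Hence the number of open intervals never increases, and each step reopens at most $2g/N^2$ indices in expectation.

The number of open indices thus falls by at most one per epoch, and by at least $1-2g\theta$ in conditional expectation. Optional stopping proves the claim. ∎

Both policies first draw a horizontal row through a site of $X_0$. By Lemma 3, this takes $O(N)=o(T)$ expected epochs. After a translation, the row is $\{x_2=0\}$.

Write $\Delta_b=\{x:x_1+x_2\equiv b \pmod N\}$. The closed staircase
$$(b,0),\ (b,1),\ (b-1,1),\ (b-1,2),\ \dots,\ (b,0)$$
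is a track with $L=2N$ that contains $\Delta_b$. Opening all its interior indices makes $\Delta_b$ permanent in at least $2N-1$ epochs, and in at most $2N/(1-2\theta)$ on average.

### 5.2 Planting at distance two

Consider diagonals $\Delta_{b_1},\dots,\Delta_{b_J}$ whose labels are at cyclic distance at least $3$. List their sites off the permanent row, one diagonal after another, in order of increasing $x_2\in\{1,\dots,N-1\}$.

For a listed site $y$, put $y^\pm=y\pm(e_2-e_1)$. Each of the four neighbors of $y$ is also a neighbor of $y^-$ or of $y^+$. We call $y+e_1$ and $y-e_2$, the common neighbors of $y$ and $y^-$, the *corners* of $y$. Let $r=1/\theta$ be the number of epochs per sweep.

**Lemma 4.** Fix $\varepsilon\in(0,1)$, choose $K\ge1/\varepsilon$ with $2Ke^{-\varepsilon K}\le1/8$, and let $n=\lceil Kr\rceil$. Consider a block of $n$ consecutive listed sites, and suppose that all earlier listed sites are permanent. For large $N$, flips at distance at most two make the block permanent in a number of epochs that is at least $\frac{19}{12}n$ and has expectation at most $(\frac{19}{12}+3\varepsilon)n$. This holds uniformly in the starting configuration.

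*Proof.* The first phase lasts $\lceil(\frac{19}{12}+2\varepsilon)n\rceil$ epochs. During it, the sites of the block are *enrolled* in order. At each epoch we apply the first applicable rule:

1. If some enrolled site is minus, flip the first such site.
2. If some site is not yet enrolled, enroll the next one, and flip it if it is minus.
3. Do nothing.

Whenever $y$ is flipped, $y^-$ is plus. So these flips are at distance at most two.

**Drift estimates.** Let $Q$ be the number of enrolled minus sites. For $i=0,1$, let $W_i$ be the number of enrolled sites with exactly $i$ plus neighbors. Let $B$ be the number of minus corners of the block, and define
$$H=W_0+\tfrac12W_1,\qquad V=Q+\tfrac7{12}W_0+\tfrac13W_1+\tfrac{19}{12}\,\#\{\text{sites not yet enrolled}\}.$$
An action raises $H$ by at most one and does not raise $V$ or $B$. While enrollment is incomplete, each action lowers $V$ by at least one.

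By the *drift* of a process we mean $N^2$ times its conditional expected increment in a Metropolis step. Call an enrolled site $y$ *sound* if $y^-$, $y$ and $y^+$ are all plus. At most $3Q+1$ enrolled sites are not sound.

Let $y$ be a sound site with $i$ plus neighbors. Each neighbor of $y$ becomes or stays plus when selected. So $i$ increases at rate $4-i$ and cannot decrease. The site $y$ itself turns minus at rate one if $i\le1$, and at rate zero otherwise. The contribution of $y$ to the drift of $V$ is
$$1+4\big(\tfrac13-\tfrac7{12}\big)=0\quad(i=0),\qquad 1-3\cdot\tfrac13=0\quad(i=1).$$
Its contribution to the drift of $H$ is $-2$ for $i=0$ and $-3/2$ for $i=1$. Both contributions vanish for $i\ge2$. Each unsound site contributes a bounded amount. Hence, for an absolute constant $C$,
$$\operatorname{drift}V\le C(1+Q),\qquad \operatorname{drift}H\le-2H+C(1+Q),\qquad \operatorname{drift}Q\le2H.\tag{7}$$

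The phase contains $O(N^2)$ steps. In a step, each of $Q,H,V,B$ changes by a bounded amount, and does so with probability at most $5n/N^2$. By Doob's inequality, their martingale parts are $o_P(r)$, uniformly over the phase.

**Few sites are missing at any time.** Let $Q_m^*$ be the maximum of $Q$ up to step $m$. Consider the last time before $m$ at which
$$H\le \tfrac r2+\tfrac C2(1+Q_m^*).$$
Such a time exists because $H$ starts at zero. From then until $m$, the drift of $H$ is at most $-r$, which is $-1/\kappa$ per step. This compensates the actions, which add at most one every $\kappa$ steps. Therefore, uniformly in $m$,
$$2H_m\le r+CQ_m^*+o_P(r).$$

Now consider the last time before $m$ at which $Q=0$. From then on, every action lowers $Q$ by one. These actions compensate the term $r$ in the bound on the drift of $Q$. We obtain
$$Q_m^*\le\frac{C}{N^2}\sum_{j<m}Q_j^*+o_P(r).$$
The discrete Gronwall inequality, applied over $O(N^2)$ steps, shows that $Q=o_P(r)$ uniformly over the phase.

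**The block is nearly finished.** Initially $V=\frac{19}{12}n$, and always $V\ge0$. By (7) and the bound on $Q$, the Metropolis steps add at most $o_P(r)$ to $V$. So, with probability tending to one, enrollment is complete by epoch $\lceil(\frac{19}{12}+\varepsilon)n\rceil$.

At least $(\varepsilon K-\theta)N^2$ steps then remain. During them, all but at most $4Q$ corners have two plus neighbors on their diagonal, so
$$\operatorname{drift}B\le-B+8Q.$$
Iterate this inequality, starting from $B\le2n$, and sum the martingale increments by parts. At the end of the phase,
$$B\le2ne^{-\varepsilon K}+o_P(r)\le r/8+o_P(r).$$
In particular, $B+2Q\le r/4$ with probability tending to one.

**The second phase.** For each maximal run $y_1,\dots,y_p$ of the block on one diagonal, take the closed walk
$$y_1^-,\ y_1+e_1,\ y_1,\ y_2+e_1,\ y_2,\ \dots,\ y_p,\ y_p-e_2,\ y_{p-1},\ \dots,\ y_1,\ y_1-e_2,\ y_1^- .$$
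The site $y_1^-$ is permanent. The concatenation of these walks is a track with at most $5n$ entries, of which at most $B+2Q$ are minus.

If $B+2Q\le r/4$, apply Lemma 3 with exactly the minus indices open. The expected duration is at most $r/2\le\varepsilon n/2$. Otherwise open all interior indices, at an expected cost of at most $10n$. The second case has probability $o(1)$. Adding the two phases proves the lemma. ∎

### 5.3 The growth of a lamella

**Lemma 5.** For every $\delta>0$ there are $c,C>0$ with the following property. Suppose that $\Delta_b$ is permanent at a stopping time, and let $1\le d<N/2$. Any given site of $\Delta_{b+j}$ with $|j|\le d$ is permanent after $\lceil(2+\delta)dN^2\rceil$ further steps, with conditional probability at least $1-Ce^{-cd}$.

*Proof.* By symmetry, take $x\in\Delta_{b+j}$ with $1\le j\le d$. Attach the subsequent steps to the arrivals of an independent Poisson process of rate $N^2$. The sites are then selected by independent clocks of rate one.

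Consider the triangle of sites $x-ie_1-i'e_2$ with $i,i'\ge0$ and $i+i'\le j$. Set $h=0$ on its base, which lies in $\Delta_b$. Elsewhere, let $h(z)$ be the first ring at $z$ after $\max\{h(z-e_1),h(z-e_2)\}$. By induction, $z$ is permanent from time $h(z)$ on.

The waiting times in this recursion are independent exponentials of mean one. So $h(x)$ is the maximum of $j$ variables, each distributed as $G(p,q)$ for some $p,q$ with $p+q=j+1$. By (F2), Chernoff's bound and a union bound,
$$\mathbb P\big(h(x)>(2+\delta/2)d\big)\le Ce^{-cd}.$$
A bound of the same form holds for the probability that more than $(2+\delta)dN^2$ arrivals occur by time $(2+\delta/2)d$. ∎

### 5.4 The upper bounds in Theorems 1 and 2

Take $\gamma=2$ for $\Pi_1$ and $\gamma=19/12$ for $\Pi_2$. Fix $\varepsilon\in(0,1)$ and set
$$J=\Big\lceil\sqrt{\tfrac{2}{\gamma\theta}}\,\Big\rceil,\qquad d_j=\Big\lceil\tfrac12\gamma\theta N(J-j)+\tfrac14\varepsilon\sqrt\kappa\Big\rceil,\quad 1\le j\le J.$$
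Then $NJ=(\sqrt{2/\gamma}+o(1))T$ and $J=o(N)$. Also $\varepsilon\sqrt\kappa/4\le d_j=O(\sqrt\kappa)=o(N)$.

**Placing the diagonals.** Since $\gamma\theta J^2\ge2$ and $\theta N=o(\sqrt\kappa)$, for large $N$ we have
$$2\sum_{j=1}^Jd_j\ge\tfrac12\gamma\theta NJ(J-1)+\tfrac12\varepsilon J\sqrt\kappa\ge N.$$
We can therefore place $b_1,\dots,b_J$ in cyclic order on $\mathbb Z/N\mathbb Z$ so that the gap between $b_j$ and $b_{j+1}$ lies in $[3,d_j+d_{j+1}]$, with indices taken modulo $J$. The bands $\bigcup_{|i|\le d_j}\Delta_{b_j+i}$ then cover $\Lambda$.

**Drawing.** After the initial row, make $\Delta_{b_1},\dots,\Delta_{b_J}$ permanent in this order. In $\Pi_1$, use the staircases of Section 5.1. In $\Pi_2$, apply Lemma 4 to successive blocks of $n=o(T)$ sites. A final incomplete block is drawn directly along the track of the second phase, at expected cost $O(n)$.

Let $f_j$ be the epoch at which the staircase or block containing the last site of $\Delta_{b_j}$ is finished. Lemmas 3 and 4 give
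$$\mathbb E[f_J]\le(\gamma+3\varepsilon)NJ+o(T),\qquad f_J-f_j\ge\gamma N(J-j)-o(T).$$
The second bound is deterministic and uniform in $j$.

**Waiting.** Do nothing for $\lceil\varepsilon T\rceil$ further epochs. The number of sweeps elapsed since $f_j$ is then at least
$$\gamma\theta N(J-j)+(\varepsilon-o(1))\sqrt\kappa\ \ge\ 2d_j+\tfrac13\varepsilon\sqrt\kappa\ \ge\ (2+\delta)d_j,$$
where $\delta>0$ depends only on $\varepsilon$. By Lemma 5, the expected number of nonpermanent sites is at most
$$CN^2e^{-c\varepsilon\sqrt\kappa/4}=o(T).$$

**Finishing.** As long as nonpermanent sites remain, one of them has two permanent neighbors. To find one, take a diagonal that is not entirely permanent and is adjacent to one that is. Such a site is minus, and flipping it makes it permanent. So the remaining sites cost at most one epoch each.

Altogether,
$$\mathbb E[\tau]\le\Big((\gamma+3\varepsilon)\sqrt{2/\gamma}+\varepsilon+o(1)\Big)T.$$
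As $\varepsilon\downarrow0$, the constant tends to $\sqrt{2\gamma}$. This equals $2$ for $\Pi_1$ and $\sqrt{19/6}$ for $\Pi_2$. Together with Section 4.4, this proves Theorems 1 and 2. ∎

## 6. Conclusions

For $1\ll\kappa\ll N^2$ and seeds satisfying (H), the task of the decision maker is to produce interface. The dynamics converts interface into area at a rate of at most $1/4$ per unit length and per sweep, and diagonal lamellae attain this rate. This solves the distance-one problem to first order and shows that distance-two flips are strictly better.

We have not determined the constants for $\Pi_2$ and $\Pi_\infty$, nor proved that the corresponding limits exist. The remaining gap concerns the price of lasting perimeter: Lemma 2 allows $14/5$ units per action, while Lemma 4 produces $48/19$. The crossover $\kappa\asymp N^2$, which contains the snapshots simulated in [6], also remains open. Theorem 3 applies there, but our constructions require $\theta\to0$.
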